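\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\X}{\mathcal X}
\newcommand{\PC}{\mathcal C}
\newcommand{\mle}{\hat\theta}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Exact Calculation of Normalized Maximum Likelihood Code Length for Multimodal and Singular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fourier form of the normalized maximum likelihood code length, due to Suzuki and Yamanishi, requires the characteristic function of the maximum likelihood estimator, which is rarely available outside the exponential family. This paper proves an exact Fourier form that requires only integrals over a single observation. It is a finite alternating sum, and it covers smooth models given by elementary formulae, including discrete, multimodal, and singular ones. We show that no bounded number of terms suffices for all models, and we give error exponents for the truncated sums. As examples, we calculate the code lengths of the logistic and Cauchy families.
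\end{abstract}

\section{Introduction}
\subsection{Background and Our Contribution}
Given densities $f(x^n;\theta)$ with $\theta\in\Theta\subset\R^k$, the code with the smallest worst-case regret has the normalized maximum likelihood (NML) code length \cite{Sht}
\begin{equation}
-\log\sup_\theta f(x^n;\theta)+\log\int dx^n\,\sup_\theta f(x^n;\theta).
\end{equation}
The minimum description length principle selects the model for which this length is shortest \cite{Gru}. The obstacle is the second term, an $n$-fold integral whose integrand involves a global optimization. For regular models with Fisher information $I(\theta)$, Rissanen \cite{Ris} evaluated it as $\frac k2\log\frac n{2\pi}+\log\int\sqrt{\det I(\theta)}\,d\theta+o(1)$.

Suzuki and Yamanishi \cite[Theorem 1]{SY18} gave an exact expression. For continuous data, a unique maximum likelihood estimator (MLE) $\mle$, and a weight $w$, it states under integrability conditions that
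\begin{equation}\label{eq:SY}
\int dx^n\,w(\mle)f(x^n;\mle)=\frac1{(2\pi)^k}\int d\theta\,w(\theta)\int d\omega\;\mathrm E_\theta\,e^{\ii\omega^\top(\mle-\theta)} .
\end{equation}
In an exponential family, $\mle$ is a sample mean, and the expectation is the $n$th power of an integral over one observation. We call a formula \emph{single-letter} if, as in this case, the data enter only through integrals over one observation. For a general model, \eqref{eq:SY} still contains both the $n$-fold integral and the global optimization.

This paper removes both. Our form is a finite sum $F_0-F_1+F_2-\cdots$, where $F_j$ is a single-letter Fourier integral that involves $j+1$ parameter points. The idea is to count the roots of the likelihood equation with signs. The global maximizer has sign $+1$, so the product of $1-\text{sign}$ over all higher roots vanishes at every other root. Signed counts are polynomial in the Hessian of the log-likelihood, and so each term in the expansion of this product factorizes over the observations.

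\subsection{Significance of This Paper}
\subsubsection{Exact Formula without the MLE}
Theorem~\ref{thm:main} gives a single-letter form of the left side of \eqref{eq:SY}. It needs no concavity, no nondegeneracy of the Hessian, and no density of the MLE. Theorem~\ref{thm:all} drops the existence and uniqueness of the MLE as well. It yields the entire normalizing constant, including the part that is assumed negligible in \cite{SY18}. Proposition~\ref{prop:no} shows that arbitrarily many parameter points are needed in any such formula.

In exchange, we require a smooth likelihood that is \emph{tame} (Definition~\ref{def:tame}), which \eqref{eq:SY} does not. The number of terms may grow with $n$ when the alphabet is infinite.

\subsubsection{Exponentially Accurate Asymptotic Formula}
For regular models on a compact or compactified data space, Theorem~\ref{thm:exp} shows that $F_0$ alone has an exponentially small error. It bounds the error exponent of every truncation by a minimum of the Kullback--Leibler divergence. It also gives a condition under which the exponent for $F_0$ is exact.

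\subsection{Related Work}
\subsubsection{Exact Formula without the MLE}
The exponential family is treated in \cite{HY,SY18,SY21}. Suzuki, Fukuzawa, and Yamanishi \cite{SFY} justified the calculation from the density of the MLE by the coarea formula. Lau and Choi \cite{LC} treated path-differentiable Lipschitz estimators, excluding singular models. Both of these papers express that density as an integral over a level set in the $n$-fold data space.

The closest result is that of Drmota, Jacquet, and Szpankowski \cite{DJS}, who continue earlier work on logistic regression. Their Fourier representation for penalized binary regression with a concave log-likelihood is our term $F_0$ for those models. Counting roots by a Jacobian is the Kac--Rice method, which Skovgaard \cite{Sko} applied to the density of estimators. Inclusion--exclusion over level crossings gives the classical Rice series \cite[Ch.~5]{AW}. Our contribution is the terms $F_j$ with $j\ge1$, which make the single-letter form exact for multimodal and singular likelihoods.

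\subsubsection{Exponentially Accurate Asymptotic Formula}
The formulae in \cite{Ris,TB} have error $o(1)$. Dowty \cite{Dow} obtained errors of every polynomial order for exponential families under Cram\'er's condition. Exponentially small errors caused by non-global extrema were studied for minimum contrast estimators in \cite{JW}. Theorem~\ref{thm:exp} is a coding analogue of the error estimate for the Euler characteristic approximation to Gaussian maxima \cite{TTA}.

\section{Normalized Maximum Likelihood Code Length}
Let $(\X,\mu)$ be a $\sigma$-finite measure space and let $\Theta\subset\R^k$ be open. Let $f(x;\theta)>0$ be measurable in $x$ and $C^2$ in $\theta$. We write $dx^n$ for $\mu^{\otimes n}(dx^n)$ and set
\[
\ell(x,\theta)=\log f(x;\theta),\qquad L(\theta)=\sum_{l=1}^n\ell(x_l,\theta).
\]
Theorem~\ref{thm:main} does not use $\int f\,d\mu=1$, so a penalty may be absorbed into $f$.

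\begin{definition}
Following \cite{SY18}, the \emph{parametric complexity} (PC) and the \emph{luckiness parametric complexity} (LPC) with weight $w\ge0$ are
\begin{equation}
\PC=\int dx^n\,\sup_\theta e^{L(\theta)},\qquad \PC_w=\int dx^n\,w(\mle)\,e^{L(\mle)} .
\end{equation}
A sequence that has no MLE contributes zero to $\PC_w$.
\end{definition}

Fix a $C^1$ matrix function $A(\theta)$ with $\det A>0$. It is the identity except in one example. Put
\[
\psi(x,\theta)=A(\theta)\nabla_\theta\ell(x,\theta),\qquad H(x,\theta)=-\partial_\theta\psi(x,\theta),\qquad \Psi(\theta)=\sum_{l=1}^n\psi(x_l,\theta).
\]
The zeros of $\Psi$ are the stationary points of $L$. The values of $L$ there are its \emph{stationary values}.

\begin{definition}\label{def:tame}
The model is \emph{tame} if $\ell(x,\theta)=\ell_0(x)+\lambda(T(x),\theta)$ for a statistic $T:\X\to Y\subset\R^p$, where $\lambda$ is $C^2$ in $\theta$, and $Y$, $\Theta$, $\lambda$, and $A$ are definable in one o-minimal expansion of the real field.
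\end{definition}

\begin{remark}
Every function built by finitely many compositions from semialgebraic functions, $\exp$, $\log$, and analytic functions restricted to compact boxes is definable in the o-minimal structure $\R_{\mathrm{an,exp}}$ \cite{DMM}. Thus finite mixtures of normal or Poisson distributions, Cauchy families, latent class models, and sigmoid networks are tame.
\end{remark}

We use the following standard facts \cite[Chs.~3, 6, 7]{vdD}.
\begin{itemize}
\item Derivatives of definable functions are definable. A definable function of one variable is piecewise $C^1$ and monotone.
\item The members of a definable family of sets have a uniformly bounded number of connected components. Each component is connected by definable paths.
\item A point in the closure of a definable set is the limit of a definable curve in that set.
\item A definable set with finite fibres over $(0,\varepsilon)$ is, after $\varepsilon$ is decreased, a finite disjoint union of graphs of definable curves.
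\end{itemize}

\begin{lemma}\label{lem:tame}
For a tame model and a fixed $n$, there are integers $M,R\ge1$ such that the following hold for every $x^n$.
\begin{enumerate}
\item For every regular value $s$ of $\Psi$, and hence for almost every $s$, the equation $\Psi=s$ has at most $M$ solutions.
\item $L$ has at most $R$ stationary values.
\item Every stationary point $\theta_*$ has a neighbourhood on which $|L-L(\theta_*)|\le|\Psi|$.
\item For almost every $v\in\R^k$ and all sufficiently small $\sigma>0$, the value $\sigma v$ is regular, and the solutions of $\Psi=\sigma v$ form finitely many definable curves in $\sigma$.
\end{enumerate}
If $\X$ is finite, $M$ and $R$ can be chosen independently of $n$.
\end{lemma}

\begin{IEEEproof}
The sets $\Psi^{-1}(s)$ form a definable family with parameters $s,T(x_1),\dots,T(x_n)$. If $\X$ is finite, we use $s$ and the letter counts as real parameters instead. A regular fibre is discrete, so 1) follows from the bound on components and Sard's theorem. Along a definable path in $\Psi^{-1}(0)$, $L$ is constant, which gives 2).

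If 3) fails, a definable $C^1$ curve $\vartheta(t)\to\theta_*$ as $t\downarrow0$ satisfies $|L(\vartheta)-L(\theta_*)|>|\Psi(\vartheta)|$. Since $|\nabla L|\le c|\Psi|$ near $\theta_*$, the derivative of $\log|L(\vartheta)-L(\theta_*)|$ is bounded in absolute value by $c|\vartheta'|$. This bound is integrable near $0$ because the coordinates of $\vartheta$ are monotone and bounded. But the logarithm tends to $-\infty$, a contradiction.

By Sard's theorem and polar coordinates, the set of $\sigma$ for which $\sigma v$ is not regular is null for almost every $v$. It is definable, hence finite, and 4) follows.
\end{IEEEproof}

\section{Single-Letter Fourier Form of NML Code Length}
\subsection{Models with a Unique MLE}
We begin with the assumptions. The last one is removed in the next subsection.

\begin{assumption}\label{as:1}
\leavevmode
\begin{enumerate}
\item The model is tame.
\item $\int(1+\|H(x,\theta)\|)^pf(x;\theta)\,\mu(dx)<\infty$ for all $\theta$ and $p$.
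\item $w$ is bounded and continuous, and $\int dx^n\sup_\theta w(\theta)e^{L(\theta)}<\infty$.
\item For almost every $x^n$, the sets $\{\theta\in\Theta:L(\theta)\ge c\}$ are compact and the MLE is unique.
\end{enumerate}
\end{assumption}

Fix $j\ge0$ and put $q=k(j+1)$. Take points $\theta_0,\dots,\theta_j\in\Theta$ and frequencies $\omega=(\omega_0,\dots,\omega_j)\in\R^q$ and $t\in\R^j$. Set
\[
z_0=1,\qquad z_a=1-\frac a{j+1}+\ii t_a\quad(1\le a\le j),\qquad z_{j+1}=0 .
\]
Define a complex measure on the space of one observation, and its total mass, by
\begin{equation}
m_j(dx)=\prod_{a=0}^jf(x;\theta_a)^{z_a-z_{a+1}}e^{\ii\omega_a^\top\psi(x,\theta_a)}\,\mu(dx),\qquad\varphi_j=m_j(\X).
\end{equation}
Let $B(x)$ be the block diagonal matrix with blocks $H(x,\theta_0),\dots,H(x,\theta_j)$, and put
\begin{equation}\label{eq:D}
d_{j,r}=\sum_{\varpi}\sgn\varpi\sum_{P}\prod_{E\in P}\int\prod_{b\in E}B_{b,\varpi(b)}\,dm_j,\qquad
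D_j=\sum_{r=1}^{\min(n,q)}\frac{n!}{(n-r)!}\,\varphi_j^{\,n-r}d_{j,r}.
\end{equation}
Here $\varpi$ runs over the permutations of $\{1,\dots,q\}$ and $P$ over its partitions into $r$ blocks. Neither $\varphi_j$ nor $d_{j,r}$ depends on $n$. In particular, $\varphi_0$ is the characteristic function of $\psi$ for one observation.

For $\sigma>0$ and $\tau=\sqrt\sigma$, define
\begin{equation}\label{eq:F}
F_j^\sigma=\frac1{(2\pi)^{q+j}}\int_{\Theta^{j+1}}d\theta_0\cdots d\theta_j\,w(\theta_0)\int_{\R^{q+j}}d\omega\,dt\;e^{-\sigma^2|\omega|^2/2}\,D_j\prod_{a=1}^j\frac{e^{-\tau z_a}-e^{-2\tau z_a}}{\tau z_a^2}.
\end{equation}
The parameter $\sigma$ specifies a summation method for the integral of $D_j/(z_1\cdots z_j)$. Some such method is needed, because $\varphi_j$ does not decay for discrete data.

\begin{theorem}[Single-letter Fourier form]\label{thm:main}
Under Assumption~\ref{as:1}, each limit $F_j=\lim_{\sigma\downarrow0}F_j^\sigma$ exists, $F_j=0$ for $j\ge R$, and
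\begin{equation}\label{eq:main}
\PC_w=\sum_{j=0}^{R-1}(-1)^jF_j .
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: Factorization.}
We have $|m_j|=\prod_af(\cdot\,;\theta_a)^{1/(j+1)}\mu$. By H\"older's inequality and Assumption~\ref{as:1}.2, every polynomial in the entries of $B$ is $|m_j|$-integrable. We claim that
\begin{equation}\label{eq:fact}
D_j=\int\det\Big(\sum_{l=1}^nB(x_l)\Big)\,m_j^{\otimes n}(dx^n).
\end{equation}
To see this, expand the determinant over permutations and multiply out the sums. Each resulting term assigns an observation to each of the $q$ rows. A partition of the rows into $r$ blocks arises from $n!/(n-r)!$ assignments, and each unused observation contributes $\varphi_j$. This gives \eqref{eq:D}.

\emph{Step 2: Fourier inversion.}
Let $K_\sigma$ be the density of the centred normal law on $\R^k$ with covariance $\sigma^2$ times the identity. Let $h(y)$ be $0$ for $y\le\tau$, $1$ for $y\ge2\tau$, and linear in between. Then
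\[
K_\sigma(s)=\int\frac{d\omega}{(2\pi)^k}\,e^{-\sigma^2|\omega|^2/2+\ii\omega^\top s},\qquad
h(y)=\int\frac{dt_a}{2\pi}\,\frac{e^{-\tau z_a}-e^{-2\tau z_a}}{\tau z_a^2}\,e^{z_ay},
\]
and both integrals converge absolutely. For each $x^n$, put
\[
u=we^L,\qquad \nu_\sigma(d\theta)=K_\sigma(\Psi(\theta))\det(-\partial\Psi(\theta))\,d\theta .
\]
The area formula and Lemma~\ref{lem:tame}.1 give, for Borel sets $E\subset\R^k$,
\begin{equation}\label{eq:TV}
|\nu_\sigma|(\Psi^{-1}(E))\le M\int_EK_\sigma(s)\,ds\le M .
\end{equation}
Insert \eqref{eq:fact} into \eqref{eq:F}, and integrate over $\omega$ and $t$ using
\[
\sum_{a=0}^j(z_a-z_{a+1})L(\theta_a)=L(\theta_0)+\sum_{a=1}^jz_a\big(L(\theta_a)-L(\theta_{a-1})\big).
\]
We obtain $F_j^\sigma=\int S_j^\sigma\,dx^n$, where
\begin{equation}\label{eq:S}
S_j^\sigma=\int u(\theta_0)\prod_{a=1}^jh\big(L(\theta_a)-L(\theta_{a-1})\big)\prod_{a=0}^j\nu_\sigma(d\theta_a).
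\end{equation}
The corresponding integral of absolute values is at most $M^{j+1}\sup u$, which is integrable in $x^n$. This justifies the exchange of the $\theta$ and $x^n$ integrals. By dominated convergence, it remains to study $S_j^\sigma$ for one $x^n$ that satisfies Assumption~\ref{as:1}.4.

\emph{Step 3: Existence of the limits.}
By the area formula, $S_j^\sigma$ is the expectation, over independent standard normal vectors $v_0,\dots,v_j$, of
\[
\sum_{\Psi(\theta_0)=\sigma v_0}\cdots\sum_{\Psi(\theta_j)=\sigma v_j}u(\theta_0)\prod_{a=1}^jh\big(L(\theta_a)-L(\theta_{a-1})\big)\prod_{a=0}^j\sgn\det(-\partial\Psi(\theta_a)).
\]
Along the curves of Lemma~\ref{lem:tame}.4, the two products are bounded definable functions of $\sigma$, so they converge. The curve $\theta_0(\sigma)$ either converges in $\Theta$ or leaves every compact subset of $\Theta$. In the second case $u(\theta_0(\sigma))\to0$. Dominated convergence now shows that $S_j=\lim S_j^\sigma$ exists. Hence $F_j=\int S_j\,dx^n$ exists.

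\emph{Step 4: Reduction to stationary values.}
Let $V$ be the set of stationary values and $c_*=L(\mle)$ its maximum. Fix $0<\varepsilon<e^{c_*}$ and put
\[
\Gamma=\{L\ge\log\varepsilon\},\qquad N=\{\theta\in\Gamma:|\Psi(\theta)|\le\tau/4\}.
\]
The part of \eqref{eq:S} with $\theta_0\notin\Gamma$ is at most $\varepsilon M^{j+1}\sup w$ in absolute value. If $\theta_0\in\Gamma$ and the integrand is nonzero, then every $\theta_a$ lies in $\Gamma$. Moreover, $|\nu_\sigma|(\Gamma\setminus N)\to0$ by \eqref{eq:TV}, since $\tau/\sigma\to\infty$. Restricting every $\theta_a$ to $N$ therefore changes $S_j^\sigma$ by $O(\varepsilon)+o(1)$.

For small $\sigma$, Lemma~\ref{lem:tame}.3 and the compactness of $\Gamma$ show that $N$ is the disjoint union of the sets
\[
N_c=\{\theta\in N:|L(\theta)-c|\le\tau/4\},\qquad c\in V .
\]
For $\theta\in N_c$, $\theta'\in N_{c'}$, and small $\sigma$, the factor $h(L(\theta')-L(\theta))$ equals $1$ if $c'>c$ and $0$ otherwise. Put $\alpha_c=\nu_\sigma(N_c)$ and $\beta_c=\int_{N_c}u\,d\nu_\sigma$. Then
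\begin{equation}\label{eq:chain}
S_j^\sigma=\sum_{c_0<c_1<\dots<c_j}\beta_{c_0}\alpha_{c_1}\cdots\alpha_{c_j}+O(\varepsilon)+o(1).
\end{equation}
The sum is empty for $j\ge R$, so $S_j=0$ for those $j$.

\emph{Step 5: The highest value.}
Since $V$ is finite and the MLE is unique, $\mle$ is an isolated zero of $\Psi$. The gradient of a $C^1$ function has local degree $1$ at an isolated stationary point that is a local minimum \cite{Ama}. Apply this to $-L$. Because $\det A>0$, the map $-\Psi$ also has local degree $1$ at $\mle$.

Take a small closed ball $U\subset\Gamma$ centred at $\mle$ that contains no other zero. For small $\sigma$, we have $N_{c_*}=\{\theta\in U:|\Psi|\le\tau/4\}$, and this set shrinks to $\mle$. For every sufficiently small regular value $s$, the signs of $\det(-\partial\Psi)$ at the solutions of $\Psi=s$ in $U$ add up to $1$. The area formula, \eqref{eq:TV}, and the continuity of $u$ give
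\begin{equation}\label{eq:top}
\alpha_{c_*}=\int_{|s|\le\tau/4}K_\sigma(s)\,ds\to1,\qquad\beta_{c_*}\to u(\mle).
\end{equation}

\emph{Step 6: Cancellation.}
Fix $J\ge0$. Let $Z_J$ be the set of stationary points $\theta$ for which more than $J$ stationary values exceed $L(\theta)$. The alternating sum of the main terms of \eqref{eq:chain} over $j\le J$ is $\sum_c\beta_c\gamma_c$, where
\[
\gamma_c=\sum_{j=0}^J(-1)^j\sum_{c<c_1<\dots<c_j}\alpha_{c_1}\cdots\alpha_{c_j},\qquad|\gamma_c|\le(J+1)M^J .
\]
We have $\gamma_{c_*}=1$. If $c\ne c_*$ has at most $J$ values above it, then $\gamma_c=\prod_{c'>c}(1-\alpha_{c'})$, which tends to $0$ by \eqref{eq:top}. For each remaining $c$, the sets $N_c$ accumulate only at points of $Z_J$. Thus the sum of $|\beta_c|$ over those $c$ has upper limit at most $M\sup_{Z_J}u$, where $\sup\emptyset=0$. Letting $\sigma\to0$ and then $\varepsilon\to0$ yields
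\begin{equation}\label{eq:rem}
\Big|u(\mle)-\sum_{j=0}^J(-1)^jS_j\Big|\le(J+1)M^{J+1}\sup_{Z_J}u .
\end{equation}
The set $Z_{R-1}$ is empty. Integrating over $x^n$ proves \eqref{eq:main}.
\end{IEEEproof}

\subsection{Singular Models}
We now allow the maximizers to form an arbitrary set, possibly empty. Let $\Theta=\R^k$ and let $A$ be the identity. For $\delta>0$ and $b\in\R^k$, let $F_j[\delta,b]$ denote the term $F_j$ for $w=1$ and the function $f(x;\theta)e^{-\delta|\theta-b|^2}$.

\begin{theorem}\label{thm:all}
Suppose that Assumptions~\ref{as:1}.1 and \ref{as:1}.2 hold and that $\PC<\infty$. Then there is an integer $R$ such that, for almost every $b$,
\begin{equation}
\PC=\lim_{m\to\infty}\sum_{j=0}^{R-1}(-1)^jF_j[1/m,b].
\end{equation}
The sums are nondecreasing in $m$. If $\X$ is finite, one $R$ works for all $n$.
\end{theorem}

\begin{IEEEproof}
Treating $\delta$ and $b$ as further parameters in Lemma~\ref{lem:tame} makes $R$ independent of them. Since $\PC<\infty$, $L$ is bounded above for almost every $x^n$. For such $x^n$, the function $L-n\delta|\theta-b|^2$ has compact superlevel sets. The function
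\[
b\mapsto\max_\theta\{L(\theta)-n\delta|\theta|^2+2n\delta\,b^\top\theta\}
\]
is finite and convex, hence differentiable almost everywhere. Each maximizer $\theta$ gives a subgradient $2n\delta\theta$, so the maximizer is unique at points of differentiability.

By Fubini's theorem, for almost every $b$, the penalized model satisfies Assumption~\ref{as:1} for all $\delta=1/m$. By Theorem~\ref{thm:main}, the $m$th sum equals $\int dx^n\max_\theta e^{L(\theta)-n|\theta-b|^2/m}$. The integrand increases to $\sup_\theta e^{L(\theta)}$, and monotone convergence applies.
\end{IEEEproof}

\begin{remark}
A continuous likelihood has the same supremum on a closed box or simplex as on its interior, and the interior is a smooth definable image of $\R^k$. Thus Theorem~\ref{thm:all} gives the full PC of latent class models, and of mixtures of unit-variance normal distributions with bounded means. Their boundaries and singularities are included.
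\end{remark}

\subsection{Necessity of Higher Terms}
Call a functional of the model \emph{$m$-point} if it is obtained by linear combinations and limits from integrals $\int G\,d\theta_1\cdots d\theta_r$ with $r\le m$, where $G$ depends on the model only through its germs at $\theta_1,\dots,\theta_r$. The term $F_j$ is $(j+1)$-point, and the exponential family formula of \cite{SY18} is one-point. The integrand of \eqref{eq:SY} is not of this kind, because the MLE depends on the whole model.

\begin{proposition}\label{prop:no}
Let $m,n\ge1$. No $m$-point functional equals $\PC$ for all tame, identifiable, one-parameter models with positive Fisher information on a three-letter alphabet.
\end{proposition}

\begin{IEEEproof}
Take semialgebraic $C^2$ functions $b_1,\dots,b_{m+1}:\R\to[0,1]$ with disjoint compact supports and maximum $1$. For $S\subset\{1,\dots,m+1\}$ and $0<\varepsilon<1$, put
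\[
p_S=\frac12+\frac14\sum_{i\in S}b_i,\qquad y=\frac\varepsilon2\Big(1+\frac\theta{\sqrt{1+\theta^2}}\Big),\qquad f_S=\big((1-y)p_S,\ (1-y)(1-p_S),\ y\big).
\]
These models belong to the stated class because $y'>0$. Any $m$ points miss the support of some $b_i$, and the germs at those points do not depend on whether $i\in S$. Hence every $m$-point functional $\Phi$ satisfies $\sum_S(-1)^{|S|}\Phi(f_S)=0$.

As $\varepsilon\to0$, we have $\PC(f_\emptyset)\to1$. For $S\ne\emptyset$, $\PC(f_S)$ tends to the PC $c>1$ of the Bernoulli model on $[1/2,3/4]$. Therefore $\sum_S(-1)^{|S|}\PC(f_S)\to1-c\ne0$.
\end{IEEEproof}

\section{Asymptotic Formula}
We next estimate the error made by truncating \eqref{eq:main}. From now on, $f(\cdot\,;\theta)$ is the density of a probability measure $P_\theta$. For a probability measure $Q$ on $\X$, put $L_Q(\theta)=\int\ell(x,\theta)\,Q(dx)$. Probability measures carry the weak topology, and $\mathrm{KL}$ denotes the Kullback--Leibler divergence.

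\begin{assumption}\label{as:2}
\leavevmode
\begin{enumerate}
\item $\X$ is a compact metric space, and $\ell$ and its first two $\theta$-derivatives are continuous on $\X\times\Theta$. The weight $w$ has compact support, and $A$ is the identity.
\item Assumption~\ref{as:1} holds for all large $n$, and Lemma~\ref{lem:tame}.1 holds with $\log M=o(n)$.
\item The model is identifiable and $I(\theta)$ is positive definite. For each $\theta$, there is a compact $\Gamma\subset\Theta$ such that $L_Q<L_Q(\theta)$ outside $\Gamma$ for all $Q$ in a neighbourhood of $P_\theta$.
\end{enumerate}
\end{assumption}

The bound on $M$ holds for finite alphabets by Lemma~\ref{lem:tame}. If the score is rational in $\theta$ with bounded degree and nonvanishing denominators, B\'ezout's theorem gives $M=O(n^k)$.

Consider the pairs $(\theta,Q)$ such that $\theta\in\supp w$, $\nabla L_Q(\theta)=0$, and more than $J$ stationary values of $L_Q$ exceed $L_Q(\theta)$. Let $\mathcal B_J$ be the closure of this set, and define
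\begin{equation}\label{eq:rho}
\rho_J=\min_{(\theta,Q)\in\mathcal B_J}\mathrm{KL}(Q\|P_\theta),
\end{equation}
with $\min\emptyset=\infty$. The minimum is attained by compactness and lower semicontinuity.

\begin{theorem}[Error exponents]\label{thm:exp}
Under Assumption~\ref{as:2}, we have $0<\rho_0\le\rho_1\le\cdots$ and
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\frac1n\log\Big|\PC_w-\sum_{j=0}^J(-1)^jF_j\Big|\le-\rho_J .
\end{equation}
Suppose further that $\rho_0<\infty$ and that $\nabla^2L_Q(\theta)$ is negative definite at every pair that attains $\rho_0$. Suppose also that one such pair has $w(\theta)>0$ and $L_Q(\eta)\ge L_Q(\theta)$ for some $\eta\ne\theta$. Then
\begin{equation}\label{eq:sharp}
F_0-\PC_w=e^{-n\rho_0+o(n)} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.}
Let $Q_n$ be the empirical measure, so that $L=nL_{Q_n}$. Let $\mathcal B$ be a closed set of pairs with $\theta\in\supp w$, and fix $\theta_*\in\Theta$. The function
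\[
G(Q)=\max\{L_Q(\theta)-L_Q(\theta_*):(\theta,Q)\in\mathcal B\},
\]
with $\max\emptyset=-\infty$, is upper semicontinuous and bounded above. Sanov's theorem and Varadhan's upper bound \cite[Theorem 6.2.10, Lemma 4.3.6]{DZ} give
\begin{equation}\label{eq:Var}
\limsup_{n\to\infty}\frac1n\log\mathrm E_{\theta_*}e^{nG(Q_n)}\le\sup_Q\{G(Q)-\mathrm{KL}(Q\|P_{\theta_*})\}=-\min_{\mathcal B}\mathrm{KL}(Q\|P_\theta).
\end{equation}
The expectation equals $\int dx^n\sup\{e^{L(\theta)}:(\theta,Q_n)\in\mathcal B\}$. Taking $\mathcal B=\mathcal B_J$ and using \eqref{eq:rem} proves \eqref{eq:upper}.

\emph{Positivity.}
The sets $\mathcal B_J$ decrease, so $\rho_J$ is nondecreasing. Suppose that $\rho_0=0$. Then there are pairs $(\theta_m,Q^{(m)})\to(\theta,P_\theta)$ and points $\eta_m$ such that $\theta_m$ is stationary for $L_{Q^{(m)}}$ and $L_{Q^{(m)}}(\eta_m)>L_{Q^{(m)}}(\theta_m)$.

The functions $L_{Q^{(m)}}$ converge to $L_{P_\theta}$ locally in $C^2$, and $\nabla^2L_{P_\theta}(\theta)=-I(\theta)$. For large $m$ they are therefore concave on a fixed open ball $U$ around $\theta$, and $\theta_m$ maximizes them on $U$. By Assumption~\ref{as:2}.3, $\eta_m\in\Gamma\setminus U$. A limit point $\eta\ne\theta$ satisfies $L_{P_\theta}(\eta)\ge L_{P_\theta}(\theta)$, which contradicts identifiability.

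\emph{Lower bound.}
Use \eqref{eq:chain} with $j=0$. Near a local maximizer with negative definite Hessian, $\nu_\sigma$ is positive and its mass tends to $1$. The negative part of $\nu_\sigma$ is carried by the closed set $W$ on which $\nabla^2L$ is not negative definite. Hence
\begin{equation}\label{eq:low}
S_0-u(\mle)\ge u(\theta'')-M\sup_{Z_0\cap W}u
\end{equation}
for every non-global local maximizer $\theta''$ with negative definite Hessian. If there is none, the inequality holds with $0$ in place of $u(\theta'')$. Apply \eqref{eq:Var} to the pairs in $\mathcal B_0$ whose Hessian is not negative definite. By hypothesis, the integral of the last term of \eqref{eq:low} is $O(e^{-n\rho'})$ for some $\rho'>\rho_0$.

Take $(\theta,Q)$ and $\eta$ as in the statement, and put $Q'=(1-\varepsilon)Q+\varepsilon P_\eta$. By the implicit function theorem, $L_{Q'}$ has a local maximizer $\theta'=\theta+O(\varepsilon)$ with negative definite Hessian. For small $\varepsilon$, we have $w(\theta')>0$ and
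\[
L_{Q'}(\eta)-L_{Q'}(\theta')\ge\varepsilon\,\mathrm{KL}(P_\eta\|P_\theta)-O(\varepsilon^2)>0 .
\]
By convexity, $\mathrm{KL}(Q'\|P_{\theta'})\le\rho_0+O(\varepsilon)$. If $Q_n$ lies in a small open neighbourhood $\mathcal U$ of $Q'$, then $L$ has a non-global local maximizer $\theta''$ near $\theta'$, with negative definite Hessian and $u(\theta'')\ge\frac12w(\theta')e^{L(\theta')}$. By Sanov's lower bound, these sequences contribute at least
\[
\tfrac12w(\theta')\,P_{\theta'}^{\otimes n}(Q_n\in\mathcal U)\ge e^{-n(\rho_0+O(\varepsilon))+o(n)}
\]
to the integral of the first term on the right of \eqref{eq:low}. Since $\varepsilon$ is arbitrary, \eqref{eq:sharp} follows.
\end{IEEEproof}

\begin{remark}
The extra hypotheses for \eqref{eq:sharp} say that the cheapest failure of unimodality is a second, separate mode. Without them, maxima and saddle points may cancel, and we claim only \eqref{eq:upper}.
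\end{remark}

\section{Non-asymptotic Formula for Unimodal Models}
\subsection{Reduction to One Term}
For unimodal models, neither the higher terms nor compact superlevel sets are needed. The following statement extends the formulae of \cite{SY18} for exponential families and of \cite{DJS} for binary regression.

\begin{theorem}\label{thm:uni}
Let the model be tame, or let $\ell$ be concave in $\theta$ with $A$ the identity. Suppose that Assumption~\ref{as:1}.2 holds and that $\int dx^n\max_\Gamma e^L<\infty$ for every compact $\Gamma\subset\Theta$. Suppose that, for almost every $x^n$, $L$ has either no stationary point or exactly one, which is the MLE. Then $\PC_w=F_0$ for every continuous $w$ with compact support.

If $\int|D_0|\,d\omega$ is also locally bounded in $\theta$, then for every Borel $w\ge0$,
\begin{equation}\label{eq:g}
\PC_w=\int d\theta\,w(\theta)g(\theta),\qquad g(\theta)=\frac1{(2\pi)^k}\int d\omega\,D_0 .
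\end{equation}
\end{theorem}

\begin{IEEEproof}
In the concave case, the fibres of $\nabla L$ are convex, so \eqref{eq:TV} holds with $M=1$. Steps 1 and 2 in the proof of Theorem~\ref{thm:main} thus apply in both cases. On the part of $\supp w$ outside any neighbourhood of the stationary point, $|\Psi|$ is bounded away from zero, and so the mass of $|\nu_\sigma|$ there tends to $0$. The degree argument of Step 5 gives $S_0^\sigma\to u(\mle)$. If there is no stationary point, $S_0^\sigma\to0$. This proves $\PC_w=F_0$.

Under the last hypothesis, dominated convergence allows $\sigma=0$ in \eqref{eq:F}. The two sides of \eqref{eq:g} then define Radon measures that agree on continuous functions with compact support, so the measures coincide.
\end{IEEEproof}

\subsection{Examples}
Table~\ref{tab} collects the explicit results. There and below, $J_0$ and $J_1$ are Bessel functions of the first kind.

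\begin{table}[ht]
\caption{Non-exponential Families and the Function $g$}\label{tab}
\centering
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{lll}
\hline
Model & $g(\theta)$ & $\PC_w-\int wg\,d\theta$\\
\hline\hline
Logistic, location & $\displaystyle\frac1{2^n(n+1)!}\sum_{0\le i<n/2}(-1)^i\binom ni(n-2i)^{n+1}$ & $0$\\
Cauchy, location and scale $v$ ($n\ge3$) & $\displaystyle\frac{n(n-1)(n-2)}{4\pi v^2}\int_0^\infty J_0(r)^{n-3}J_1(r)^3\,dr$ & $0$\\
Cauchy, location ($n\ge3$) & $\displaystyle\frac n\pi\int_0^\infty J_0(r)^{n-1}J_1(r)\,\frac{dr}r$ & $\displaystyle\sum_{j=1}^{2n-2}(-1)^jF_j=O(e^{-cn})$\\
\hline
\end{tabular}
\end{table}

\subsubsection{Exponential Family}
Take the canonical parameter $\theta$ of a minimal family with partition function $Z$. Then $H=I(\theta)$ does not depend on $x$, and
\[
D_0=n^k\det I(\theta)\,e^{-\ii n\omega^\top\nabla\log Z(\theta)}\big(Z(\theta+\ii\omega)/Z(\theta)\big)^n .
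\]
Passing to the expectation parameter and replacing $\omega$ by $\omega/n$ recovers \cite[Theorem 3]{SY18}.

\subsubsection{Logistic Distribution with Unknown Location}
The score $\psi=\tanh((x-\theta)/2)$ is uniform on $(-1,1)$, and $H=(1-\psi^2)/2>0$. Hence $\varphi_0=\sin\omega/\omega$ and $d_{0,1}=(\varphi_0+\varphi_0'')/2=-\varphi_0'/\omega$. Integration by parts gives
\[
g=\frac1{2\pi}\int\frac{1-\varphi_0^n}{\omega^2}\,d\omega=\frac12\,\mathrm E|\Psi|=\mathrm E\max(\Psi,0).
\]
Integrating $\max(\cdot,0)$ against the $n$ uniform variables in turn yields the rational number in Table~\ref{tab}.

\subsubsection{Cauchy Distribution with Unknown Location and Scale}
Let $\theta=(m,v)$ with $v>0$. For $n\ge3$ distinct observations, the likelihood has exactly one stationary point, which is the MLE \cite{Cop}. Take $A$ to be $v$ times the identity. Write $(x-m)/v=\tan(\alpha/2)$, so that $\alpha$ is uniform on $(-\pi,\pi)$. With $y=(\cos\alpha,\sin\alpha)^\top$ and $e_1=(1,0)^\top$,
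\[
\psi=(\sin\alpha,-\cos\alpha)^\top,\qquad H=v^{-1}y\,(y+e_1)^\top .
\]
Put $r=|\omega|$ and $\xi=(-\omega_2,\omega_1)^\top/r$, and let $\xi_\perp$ be a unit vector orthogonal to $\xi$. Then $\varphi_0=J_0(r)$, and $d_{0,1}=\int\det H\,dm_0=0$. Further,
\[
v\int H\,dm_0=J_1'\,\xi\xi^\top+\frac{J_1}r\,\xi_\perp\xi_\perp^\top+\ii J_1\,\xi e_1^\top,\qquad
d_{0,2}=\det\int H\,dm_0=\frac{J_1}{v^2r}\big(J_1'+\ii J_1\,e_1^\top\xi\big).
\]
Thus $D_0=O(r^{-n/2-1})$ is integrable on $\R^2$, and its imaginary part is odd in $\omega$. Therefore
\[
g=\frac{n(n-1)}{2\pi v^2}\int_0^\infty J_0^{n-2}J_1J_1'\,dr .
\]
Integration by parts with $J_0'=-J_1$ gives the entry in Table~\ref{tab}. For $n=3$ it equals $3\sqrt3/(4\pi^2v^2)$. The density of this MLE was found for $n=3,4$ by McCullagh \cite{McC}.

\subsubsection{Cauchy Distribution with Unknown Location}
This likelihood is multimodal with a probability that does not vanish as $n\to\infty$ \cite{Ree}, so we use Theorems~\ref{thm:main} and \ref{thm:exp}. Let $w$ be continuous with compact support. Clearing denominators in the score shows that we may take $M=2n$ and $R=2n-1$.

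The MLE is almost surely unique for $n\ge3$. Indeed, with Lebesgue measure as $\mu$, $\max_\theta L$ is Lipschitz in $x^n$ and hence differentiable almost everywhere. At a point of differentiability, two maximizers $\theta\ne\eta$ must give the same gradient in $x^n$. This forces $(x_l-\theta)(x_l-\eta)=1$ for every $l$, which is impossible for three distinct observations.

For Assumption~\ref{as:2}, take $\X=\R\cup\{\infty\}$ and $\mu=P_0$, so that $f(x;\eta)=(1+x^2)/(1+(x-\eta)^2)$. We have
\[
f(x;\eta)\le2\min\Big\{1+\eta^2,\ \frac{(1+x^2)^2}{1+\eta^2}\Big\}.
\]
Hence $L_Q(\eta)\to-\infty$ as $|\eta|\to\infty$, uniformly over all $Q$ that give mass greater than $3/4$ to a fixed bounded open interval. This verifies the last condition of Assumption~\ref{as:2}.3.

Finally, with $x-\theta=\tan(\alpha/2)$, we have $\psi=\sin\alpha$ and $H=\cos\alpha\,(1+\cos\alpha)$. Thus $\varphi_0=J_0(\omega)$ and $d_{0,1}=J_1(\omega)/\omega$, which gives the last row of Table~\ref{tab} for any $0<c<\rho_0$.

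\section{Conclusion}
For tame models, the NML code length has an exact Fourier form built from integrals over one observation, with no reference to the distribution of the MLE. One term suffices for unimodal models. Multimodal and singular models require a finite alternating sum, whose length cannot be bounded over all models. Under Assumption~\ref{as:2}, the first term is already exponentially accurate. Efficient numerical evaluation of the higher terms remains open, as does the exact exponent when maxima and saddle points cancel.

\begin{thebibliography}{99}
\bibitem{Sht} Y. M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol.~23, no.~3, 1987.
\bibitem{Gru} P. Gr\"unwald, \emph{The Minimum Description Length Principle}. MIT Press, 2007.
\bibitem{Ris} J. Rissanen, ``Fisher information and stochastic complexity,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, pp.~40--47, 1996.
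\bibitem{SY18} A. Suzuki and K. Yamanishi, ``Exact calculation of normalized maximum likelihood code length using Fourier analysis,'' arXiv:1801.03705, 2018.
\bibitem{HY} S. Hirai and K. Yamanishi, ``Normalized maximum likelihood coding for exponential family with its applications to optimal clustering,'' arXiv:1205.3549, 2012.
\bibitem{SY21} A. Suzuki and K. Yamanishi, ``Fourier-analysis-based form of normalized maximum likelihood: Exact formula and relation to complex Bayesian prior,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
\bibitem{SFY} A. Suzuki, K. Fukuzawa, and K. Yamanishi, ``Foundation of calculating normalized maximum likelihood for continuous probability models,'' arXiv:2409.08387, 2024.
\bibitem{LC} T. Lau and G. P. T. Choi, ``The normalized maximum likelihood for regular non-smooth models: Measure-theoretic foundations and geometric sampling,'' arXiv:2605.24477, 2026.
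\bibitem{DJS} M. Drmota, P. Jacquet, and W. Szpankowski, ``Sharp minimax regret for general classes with unbounded weights,'' arXiv:2612.12938, 2026.
\bibitem{Sko} I. M. Skovgaard, ``On the density of minimum contrast estimators,'' \emph{Ann. Statist.}, vol.~18, pp.~779--789, 1990.
\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{TB} J. Takeuchi and A. R. Barron, ``Asymptotically minimax regret by Bayes mixtures,'' arXiv:2406.17929, 2024.
\bibitem{Dow} J. G. Dowty, ``Higher-order asymptotics for the parametric complexity,'' arXiv:1510.00112, 2015.
\bibitem{JW} J. L. Jensen and A. T. A. Wood, ``Large deviation and other results for minimum contrast estimators,'' \emph{Ann. Inst. Statist. Math.}, vol.~50, 1998.
\bibitem{TTA} J. Taylor, A. Takemura, and R. J. Adler, ``Validity of the expected Euler characteristic heuristic,'' \emph{Ann. Probab.}, vol.~33, 2005.
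\bibitem{DMM} L. van den Dries, A. Macintyre, and D. Marker, ``The elementary theory of restricted analytic fields with exponentiation,'' \emph{Ann. of Math.}, vol.~140, pp.~183--205, 1994.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Ama} H. Amann, ``A note on degree theory for gradient mappings,'' \emph{Proc. Amer. Math. Soc.}, vol.~85, pp.~591--595, 1982.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{Cop} J. B. Copas, ``On the unimodality of the likelihood for the Cauchy distribution,'' \emph{Biometrika}, vol.~62, pp.~701--704, 1975.
\bibitem{McC} P. McCullagh, ``M\"obius transformation and Cauchy parameter estimation,'' \emph{Ann. Statist.}, vol.~24, pp.~787--808, 1996.
\bibitem{Ree} J. A. Reeds, ``Asymptotic number of roots of Cauchy location likelihood equations,'' \emph{Ann. Statist.}, vol.~13, pp.~775--784, 1985.
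\end{thebibliography}
\end{document}
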